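# Exact Covertness Gain from Phase Uncertainty and the Optimality of Large PSK Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over complex additive white Gaussian noise (AWGN) channels when the phase angles of randomly signed, constant-amplitude symbols are hidden from the adversary. Qiao *et al.* reported a covertness gain of 2 for two codebooks, and conjectured that equally spaced angles are the only optimal choice when the number of angles is large. For blocklength $n$ and a fixed covertness parameter $0<\epsilon<1$, we determine the KL divergence of every phase scheme up to a uniform error $\mathcal O(n^{-1/2})$, and we characterize the schemes with gain 2. This corrects their theorem: the gain of N-BPSK is strictly below 2 and does not saturate. We then prove that uniform $M$-PSK is, up to rotation, the unique maximizer of mutual information among constant-modulus inputs with at most $M$ points. This holds at every signal-to-noise ratio (SNR) once $M$ exceeds an absolute constant, and for every $M\ge2$ when the SNR is at most $M/200$. The conjecture follows, with optimality measured by the exact divergence for per-symbol deflection and by its limit for per-codeword deflection.

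## I. Introduction

In covert communication, Alice sends a message to Bob while an adversary, Willie, tries to decide whether she is transmitting. Over AWGN channels she can send only $\mathcal O(\sqrt n)$ bits in $n$ channel uses [2], and the optimal constant is known [3], [4]. She may do better when Willie lacks some information, such as the time of transmission [5].

Qiao *et al.* [1] considered uncertainty about the phase, which an intelligent reflecting surface (IRS) can create. They compared BPSK with two codebooks that use $N$ equally spaced angle pairs. The 2N-PSK codebook draws a new pair for each symbol, and the N-BPSK codebook draws one pair for the whole codeword. Their main theorem states that both halve Willie's KL divergence for every $N\ge2$. They showed that equal spacing is best to leading order for $N=2$, conjectured that it is the only optimal choice for large $N$, and asked how phase can be used optimally.

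We strengthen this theorem in two ways. First, we give one formula for the divergence of all phase schemes with independent random signs, allowing arbitrary dependence among the phases. It confirms the result of [1] for 2N-PSK, corrects it for N-BPSK, and determines the order of the loss caused by a finite phase key. Second, we prove the conjecture for all sufficiently large $N$, even when the angle pairs may have unequal probabilities.

The second result rests on a question of signal design: which $M$ points on a circle, with which probabilities, carry the most information through Gaussian noise? Earlier work bounds the loss caused by discretizing the phase [6], or proves PSK optimal when the output phase is quantized [7]. The recent proof of the weak simplex conjecture [13] concerns error probability, and its optimizer needs $M-1$ dimensions. On the circle, equal spacing is known to be optimal for a large class of pair energies [8] and for quadrature with variation diminishing kernels [9]–[11]. It is also optimal for Gaussian polarization when the number of points exceeds a threshold depending on the kernel width [12]. These results do not cover mutual information, which is not a pair energy and involves a kernel that need not be variation diminishing. To our knowledge the question has been open. We answer it for all large $M$, with a threshold independent of the SNR.

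Section II introduces the model, and Section III states the results. Section IV contains the proofs. Section V evaluates the bounds, and Section VI concludes.

## II. Prerequisites

### A. System Model

We use the likelihoods of [1]. The cascaded channel through the IRS has a known constant gain of modulus $A$, the reflection amplitude is $\beta$, and the noise is $\mathcal{CN}(0,2\sigma^2)$. After removing the direct signal and normalizing, Willie observes

$$\mathcal H_0:\ Y_i=Z_i,\qquad \mathcal H_1:\ Y_i=aX_ie^{\mathrm j\Theta_i}+Z_i,\qquad 1\le i\le n. \tag{1}$$

Here $a=A\beta/\sigma$, and the $Z_i$ are independent standard Gaussian vectors in $\mathbb C=\mathbb R^2$. Logarithms are natural, and $\mathbb I$ denotes mutual information.

### B. Codebook Construction

The signs $X_i\in\{\pm1\}$ are independent and uniform. A *phase scheme* is any distribution of $\Theta^n=(\Theta_1,\dots,\Theta_n)$, independent of the signs. Willie knows this distribution. The codebooks of [1] are three examples.

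1. *BPSK:* all $\Theta_i$ equal one known angle.
2. *2N-PSK:* the $\Theta_i$ are independent and uniform on $\{\pi/N,2\pi/N,\dots,\pi\}$.
3. *N-BPSK:* all $\Theta_i$ equal one angle drawn uniformly from this set.

### C. Hypothesis Test

As in [1], covertness is measured by $\mathcal D=D(Q_1^{(n)}\|Q_0^n)$, where $Q_0^n$ and $Q_1^{(n)}$ are the laws of $Y^n$ in (1). Thus $Q_1^{(n)}$ is averaged over the random codebook. By Pinsker's inequality, Willie's two error probabilities sum to at least $1-\sqrt{\mathcal D/2}$. We write $\mathcal D_B$ for the divergence of BPSK.

### D. Problem Formulation

Throughout, $0<\epsilon<1$ and $a=(4\epsilon/n)^{1/4}$, which is the amplitude used in [1]. For a sequence of schemes, let

$$\alpha=\lim_{n\to\infty}\mathcal D/\mathcal D_B \tag{2}$$

when the limit exists. The *covertness gain* is $1/\alpha$. For 2N-PSK and N-BPSK we write $\alpha_1(N)$ and $\alpha_2(N)$, respectively.

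Let $\mathcal P_M$ be the set of probability measures on $\mathbb R/2\pi\mathbb Z$ with at most $M$ support points. Let $\mu_M$ be uniform on the multiples of $2\pi/M$. For $\Theta\sim\mu$ and $s>0$, define

$$\mathcal I_s(\mu)=\mathbb I\big(\Theta;\sqrt s\,e^{\mathrm j\Theta}+Z\big). \tag{3}$$

The SNR of this channel is $s/2$.

## III. Main Results

Associate with a scheme the random unit vector $V=n^{-1/2}(e^{2\mathrm j\Theta_i})_{i\le n}\in\mathbb R^{2n}$. Let $V'$ be an independent copy of $V$, and set $\omega=\mathbb E\langle V,V'\rangle^2$.

**Theorem 1.** *For every $0<\epsilon<1$, every $n$, and every phase scheme,*

$$\mathcal D=\epsilon-\mathbb I(V;\sqrt\epsilon\,V+Z^n)+\mathcal O(\epsilon^{3/2}n^{-1/2}), \tag{4}$$

*with an absolute implied constant. Moreover,*

$$\frac{\epsilon^2\omega}{8}\le\frac\epsilon2-\mathbb I(V;\sqrt\epsilon\,V+Z^n)\le2\epsilon\sqrt\omega. \tag{5}$$

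*Hence the covertness gain never exceeds 2, and it equals 2 if and only if $\omega\to0$.*

**Corollary 1.** *Fix $0<\epsilon<1$.*

1. *For $N\ge2$, $\alpha_1(N)=1/2$.*
2. *For $N\ge1$, we have $\alpha_2(2N)<\alpha_2(N)$ and*
$$\alpha_2(N)=1-\frac{\mathcal I_\epsilon(\mu_N)}{\epsilon}\ge1-\frac{\log(1+\epsilon/2)}{\epsilon}>\frac12. \tag{6}$$
3. *Every sequence of schemes using at most $L$ phase sequences has $\liminf\mathcal D/\mathcal D_B\ge\frac12+\frac{\epsilon}{8L}$. For even $L$, some such sequence has $\alpha\le\frac12+\frac{1.1\epsilon}{L}$.*

**Remark 1.** Equation (6) contradicts the equality $\alpha_2(N)=1/2$ in [1, Theorem 1]. The proof there expands the logarithm of the $n$-letter likelihood ratio around 1 and drops terms of order $n^2\beta^8$. These terms are of order $\epsilon^2$ and do not vanish as $n\to\infty$. The upper limit 2 on the gain also follows from the maximum entropy converse of [3].

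**Theorem 2.** *There is an absolute constant $M_0$ with the following property. Let $M\ge2$ and $s>0$ satisfy one of*

$$\text{(a) } M=2,\qquad\text{(b) } s\le M/100,\qquad\text{(c) } M\ge M_0.$$

*Then $\mathcal I_s(\mu)\le\mathcal I_s(\mu_M)$ for every $\mu\in\mathcal P_M$, with equality only if $\mu$ is a rotation of $\mu_M$.*

**Corollary 2.** *Let Alice choose at most $N\ge2$ angle pairs, with arbitrary angles and probabilities. In each case below, $N$ equally spaced and equiprobable pairs are the unique optimal choice, up to rotation.*

1. *A pair is drawn independently for each symbol, the objective is the exact value of $\mathcal D$, and either $2N\ge M_0$ or $n\ge10^4\epsilon/N^2$.*
2. *One pair is drawn for the whole codeword, the objective is $\alpha$, and $N=2$, $N\ge M_0$, or $\epsilon\le N/100$.*

In these ranges, $N$ pairs are therefore strictly better than $N-1$ pairs.

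**Remark 2.** The exact divergence is needed in the first case. By Theorem 1, independent phases attain the limiting gain 2 whenever $\mathbb Ee^{2\mathrm j\Theta_1}=0$. This holds, for example, for the uniform law on $\{0,\frac\pi2,\delta,\delta+\frac\pi2\}$ with any $0<\delta<\frac\pi2$.

**Remark 3 (Methods and their sources).** Theorem 1 uses the idea of channel universality from low-rank estimation [14]. For Theorem 2(c), we condition on the received amplitude and distinguish three regimes. For small amplitudes, entropy is close to a pair energy, and we prove a stable form of the bound of Cohn and Kumar [8]. For large amplitudes, neighboring points dominate. In between, we approximate the kernel to arbitrary polynomial accuracy by a variation diminishing one, apply the zero-counting method of [9]–[11], and absorb the error with the stability bound.

## IV. Proofs

### A. Arbitrary Phase Schemes

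For a bounded random vector $W$ and an independent standard Gaussian vector $Z$,

$$\mathbb I(W;W+Z)=\tfrac12\mathbb E|W|^2-D(P_{W+Z}\|P_Z). \tag{7}$$

Set $b=a^2/2=\sqrt{\epsilon/n}\le1$.

**Lemma 1.** *Let $Y=aXe^{\mathrm j\Theta}+Z$ and $\widetilde Y=be^{2\mathrm j\Theta}+Z$, where $X$ is an independent uniform sign. Uniformly over the law of $\Theta$, both $\mathbb I(\Theta;Y)$ and $\mathbb I(\Theta;\widetilde Y)$ equal*

$$\tfrac{b^2}{2}\big(1-|\mathbb Ee^{2\mathrm j\Theta}|^2\big)+\mathcal O(b^3).$$

*Also, $\mathcal D_B=nb^2+\mathcal O(nb^3)$.*

*Proof.* Given $\Theta=\theta$, the likelihood ratio of $Y$ with respect to $Z$ is $\Lambda_\theta(z)=e^{-a^2/2}\cosh(a\langle z,e^{\mathrm j\theta}\rangle)$. Under the law of $Z$, we have $\|\Lambda_\theta-1\|_3=\mathcal O(b)$ and

$$\mathbb E\Lambda_\theta\Lambda_{\theta'}=\cosh(2b\cos(\theta-\theta'))=1+b^2\big(1+\cos2(\theta-\theta')\big)+\mathcal O(b^4).$$

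The norm bound passes to mixtures. Since $|x\log x-(x-1)-\frac12(x-1)^2|\le\frac12|x-1|^3$ for $x\ge0$,

$$D(P_Y\|P_Z)=\tfrac{b^2}2\big(1+|\mathbb Ee^{2\mathrm j\Theta}|^2\big)+\mathcal O(b^3).$$

A constant $\Theta$ gives $\mathcal D_B/n$, and subtraction gives $\mathbb I(\Theta;Y)$. The same argument applies to $\widetilde Y$, for which $\mathbb E\Lambda_\theta\Lambda_{\theta'}=e^{b^2\cos2(\theta-\theta')}$. ∎

*Proof of Theorem 1.* Given $\Theta^n$, rotating each observation reduces the scheme to BPSK. The chain rule therefore gives $\mathcal D=\mathcal D_B-\mathbb I(\Theta^n;Y^n)$.

Replace $Y_i$ by $\widetilde Y_i=be^{2\mathrm j\Theta_i}+Z_i$, one index at a time. If $R$ denotes the other $n-1$ current observations, one replacement changes the mutual information by

$$\mathbb I(\Theta_i;\widetilde Y_i\mid R)-\mathbb I(\Theta_i;Y_i\mid R).$$

This is $\mathcal O(b^3)$, by Lemma 1 applied to the conditional law of $\Theta_i$ given $R$. Since $\widetilde Y^n=\sqrt\epsilon V+Z^n$, we obtain (4).

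By (7) and Jensen's inequality,

$$\frac\epsilon2-\mathbb I(V;\widetilde Y^n)=D(P_{\widetilde Y^n}\|P_{Z^n})\le\log\mathbb Ee^{\epsilon\langle V,V'\rangle}. \tag{8}$$

The right side is at most $(e^\epsilon-1)\mathbb E|\langle V,V'\rangle|\le2\epsilon\sqrt\omega$.

For the lower bound, let $v_k$ be the eigenvalues of $\mathbb EVV^{\mathsf T}$. Then $\sum v_k=1$ and $\sum v_k^2=\omega$. The Gaussian maximum entropy bound gives $\mathbb I(V;\widetilde Y^n)\le\frac12\sum\log(1+\epsilon v_k)$. Now use $x-\log(1+x)\ge x^2/4$ on $[0,1]$. ∎

*Proof of Corollary 1.* For 2N-PSK with $N\ge2$, $\langle V,V'\rangle$ is an average of $n$ independent centered variables in $[-1,1]$. Hence $\omega\le1/n$.

For N-BPSK, $V$ has the law $\mu_N$ on the unit circle of a fixed plane. Thus (4) and the Gaussian bound give (6). The measure $\mu_{2N}$ is the average of two distinct rotations of $\mu_N$, so strict concavity of the output entropy gives $\mathcal I_\epsilon(\mu_{2N})>\mathcal I_\epsilon(\mu_N)$.

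With at most $L$ sequences, $\omega\ge\Pr(V=V')\ge1/L$, and (5) gives the lower bound. For even $L$, use the secret frequency offset

$$\Theta_i=2\pi ti/L+u\pi/2, \tag{9}$$

where $(t,u)$ is uniform on $\{1,\dots,L/2\}\times\{0,1\}$. The Gram matrix of the $L$ values of $V$ converges, so $\alpha$ exists. In the limit, $\langle V,V'\rangle$ equals each of $\pm1$ with probability $1/L$, and is zero otherwise. By (8),

$$\alpha\le\tfrac12+\tfrac1\epsilon\log\big(1+\tfrac2L(\cosh\epsilon-1)\big)\le\tfrac12+\tfrac{1.1\epsilon}L. \tag{10}$$

∎

*Proof of Corollary 2 from Theorem 2.* In the first case, (7) gives $\mathcal D=n(a^2/2-\mathcal I_{a^2}(\mu))$, where $\mu\in\mathcal P_{2N}$ is the law of the phase of $X_1e^{\mathrm j\Theta_1}$. Apply Theorem 2 with $M=2N$ and $s=2\sqrt{\epsilon/n}$. In the second case, (4) gives $\alpha=1-\mathcal I_\epsilon(\mu)/\epsilon$, where $\mu\in\mathcal P_N$ is the law of $2\Theta_1$. Apply Theorem 2 with $M=N$ and $s=\epsilon$. ∎

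### B. Reduction of Theorem 2 to the Circle

From now on, $\int g$ denotes the mean of $g$ over the circle. Norms and convolutions use this normalized measure, and $I_m$ is the modified Bessel function.

For the output $Y$ in (3), put $\kappa=\sqrt s|Y|$. This variable is independent of $\Theta$ and has density proportional to $\kappa I_0(\kappa)e^{-\kappa^2/2s}$. Given $\kappa$, the angle $\arg Y-\Theta$ has the von Mises density

$$K(\theta)=\frac{e^{\kappa\cos\theta}}{I_0(\kappa)}=\sum_{m\in\mathbb Z}\lambda_me^{\mathrm jm\theta},\qquad\lambda_m=\frac{I_m(\kappa)}{I_0(\kappa)}.$$

Let $f=K*\mu$, $f^*=K*\mu_M$, and

$$\Delta=\int f\log f-\int f^*\log f^*,\qquad\Delta_2=\int f^2-\int (f^*)^2.$$

Averaging over $\kappa$, we have

$$\mathcal I_s(\mu_M)-\mathcal I_s(\mu)=\mathbb E\Delta. \tag{11}$$

The ratios $q_m=\lambda_m/\lambda_{m-1}$, $m\ge1$, lie in $(0,1)$, decrease in $m$, and satisfy $1/q_m-q_{m+1}=2m/\kappa$ [15]. Hence $q_m\ge(1+2m/\kappa)^{-1}$ and $q_{m+1}\le(1+m/\kappa)^{-1}$. It follows that

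$$\lambda_{m+m'}\le\lambda_m\lambda_{m'},\qquad\lambda_{M-1}\ge\lambda_M^{1-1/M},\qquad\lambda_m\le\frac{\kappa}{2m}\lambda_{m-1}, \tag{12}$$

$$e^{-m(m+1)/\kappa}\le\lambda_m\le\Big(1+\frac m{2\kappa}\Big)^{-\lfloor m/2\rfloor}. \tag{13}$$

Write $\ell=2\pi/M$ and $\mu=\sum_{k=1}^Mp_k\delta_{\theta_k}$, allowing zero weights. Let $c_m=\sum_kp_ke^{-\mathrm jm\theta_k}$, and let $c_m^*$ be the corresponding coefficient of $\mu_M$. Rotate $\mu$ so that $c_M\ge0$, and define

$$S=\sum_{m=1}^{M-1}(M-m)|c_m|^2.$$

**Lemma 2.** *For $r,m\ge1$, we have $1-\operatorname{Re}c_{rM}\le4r^2S$ and $|c_m-c_m^*|\le2m\sqrt S$. In particular, $S=0$ only if $\mu=\mu_M$.*

*Proof.* Let $h(\theta)=\big|\frac12+\sum_{k=1}^{M-1}e^{\mathrm jk\theta}+\frac12e^{\mathrm jM\theta}\big|^2$. Keeping only the diagonal terms,

$$M-\tfrac12+2S+\tfrac12c_M^2=\sum_{k,l}p_kp_lh(\theta_k-\theta_l)\ge M^2\sum_kp_k^2\ge M.$$

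Thus $1-c_M\le1-c_M^2\le4S$. The first claim follows from $1-\cos rx\le r^2(1-\cos x)$.

Next, $\sum_kp_k|e^{\mathrm jM\theta_k}-1|\le\sqrt{2(1-c_M)}\le3\sqrt S$. Hence $|c_{rM+l}-c_l|\le3r\sqrt S$ for $0\le l<M$. Since $c_0=1$ and $|c_l|\le\sqrt S$ for $0<l<M$, the second claim follows. ∎

### C. Proof of Theorem 2(a) and (b)

Two signal points form a real binary-input Gaussian channel. Its mutual information is symmetric and strictly concave in the prior, and strictly increasing in the distance between the points. This proves (a).

For (b), put $T(\theta)=D(f^*(\cdot-\theta)\|f^*)$. Since $\log f^*$ has period $\ell$,

$$\Delta=D(f\|f^*)-\sum_kp_kT(\theta_k). \tag{14}$$

We first show that

$$T(\theta)\le\frac{10\kappa}{M}\lambda_{M-1}\lambda_M(1-\cos M\theta). \tag{15}$$

If $\lambda_M\le1/4$, then $f^*\ge1-2\sum_{r\ge1}4^{-r}=1/3$ by (12). Bounding $T$ by the $\chi^2$ divergence gives

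$$T(\theta)\le12\sum_{r\ge1}\lambda_{rM}^2(1-\cos rM\theta)\le16\lambda_M^2(1-\cos M\theta),$$

and (15) follows from (12).

If $\lambda_M>1/4$, then (12) gives $M\lambda_{M-1}\lambda_M\ge M4^{1/M}/16\ge1/4$. By periodicity we may assume $|\theta|\le\pi/M$. Convexity of divergence then gives

$$T(\theta)\le D(K(\cdot-\theta)\|K)\le\frac{\kappa\theta^2}2\le\frac{\pi^2\kappa}{4M^2}(1-\cos M\theta),$$

which again implies (15).

Let $w_m=\mathbb E\lambda_m^2$. Integrate by parts against the density of $\kappa$, using $(\kappa I_mI_{m+1})'=\kappa(I_m^2+I_{m+1}^2)$ and $I_0'=I_1$. By (12),

$$\mathbb E[\kappa\lambda_m\lambda_{m+1}]=s\,\mathbb E[\lambda_m^2+\lambda_{m+1}^2-\lambda_1\lambda_m\lambda_{m+1}]\le sw_m. \tag{16}$$

Together with (12), this gives $w_m\le\frac s{2m}w_{m-1}$. Since $(M-1)!\ge(M/e)^{M-1}$ and $s\le M/100$,

$$w_{M-1}/w_{M-l}\le(es/2M)^{l-1}\le50^{1-l},\qquad1\le l<M.$$

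Put $G=\mathbb ED(f\|f^*)$. Pinsker's inequality gives $w_m|c_m|^2\le2G$ for $1\le m<M$. Therefore

$$w_{M-1}S\le2G\sum_{l\ge1}l\,50^{1-l}\le2.1\,G.$$

Combining (14)–(16) with Lemma 2,

$$\mathbb E\Delta\ge G-\frac{40s}{M}w_{M-1}S\ge0.16\,G.$$

The right side is positive unless $\mu=\mu_M$. By (11), this proves (b). ∎

### D. Proof of Theorem 2(c)

We need four lemmas, proved in the appendices. Call a kernel *admissible* if its Fourier coefficients are $e^{-b_0m^2}\prod_{l=1}^{r}(1+b_lm^2)^{-1}$ for some $r$ and some $b_0,\dots,b_r>0$. For an even function $g$, put $\|g\|_*=\sum_{m\ge1}m^2|\hat g_m|$.

**Lemma 3.** *For $M\ge3$ and $\kappa>0$,*

$$\Delta_2\ge\frac{2\lambda_M^2\cos^{2(M+\kappa)}(\pi/M)}{M(M+\kappa)}\,S.$$

**Lemma 4.** *Let $\widetilde K$ be admissible, and let $\psi\in C^2$ satisfy $\psi''>0$ on the range of $\widetilde K$. Then $\mu_M$ minimizes $\int\psi(\widetilde K*\mu)$ over $\mathcal P_M$.*

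**Lemma 5.** *For every $\nu>0$ and all sufficiently large $\kappa$, some admissible $\widetilde K$ satisfies $\|K-\widetilde K\|_*\le\kappa^{-\nu}$.*

**Lemma 6.** *Along any sequence with $M\to\infty$ and $\kappa/(M^2\log M)\to\infty$, eventually $\Delta>0$ for every $\mu\in\mathcal P_M$ that is not a rotation of $\mu_M$.*

Lemma 4 is classical in substance [9]–[11]. It cannot be applied to $K$ itself. Indeed, for $\kappa>2$ the function $K''-\kappa^2K/2$ changes sign four times, although it is a limit of combinations of three translates of $K$. So $K$ is not variation diminishing.

Let $\Pi$ be the orthogonal projection onto even functions of period $\ell$, and put $f_t=(1-t)f^*+tf$. Since $\psi'(f^*)$ is even and has period $\ell$, Taylor's formula gives

$$\int\psi(f)-\int\psi(f^*)=\int\psi'(f^*)\,\Pi(f-f^*)+\int_0^1(1-t)\Big[\int\psi''(f_t)(f-f^*)^2\Big]dt. \tag{17}$$

For every smooth even $g$, Lemma 2 gives

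$$\|g*(\mu-\mu_M)\|_\infty\le4\|g\|_*\sqrt S,\qquad\|\Pi(g*(\mu-\mu_M))\|_\infty\le8S\sum_{r\ge1}r^2|\hat g_{rM}|. \tag{18}$$

By (11), it suffices to prove that, for all large $M$ and *all* $\kappa>0$, $S>0$ implies $\Delta>0$. Otherwise there are triples $(M,\kappa,\mu)$ with $M\to\infty$, $S>0$ and $\Delta\le0$. Write $\lambda=\lambda_M$. Along a subsequence, one of the following three cases holds.

*Case 1: $\lambda\le M^{-5}$.* By (13), $\kappa\le M^2$. Lemma 3 then gives $\Delta_2>0$ and $\lambda^2S=\mathcal O(M^3\Delta_2)$.

By (12) and (18), we have $\|f^*-1\|_\infty=\mathcal O(\lambda)$ and $\|\Pi(f-f^*)\|_\infty=\mathcal O(\lambda S)$. Since $\Delta\le0$,

$$\int f\log f\le\int(f^*-1)^2=\mathcal O(\lambda^2).$$

Pinsker's inequality now gives $\lambda_m|c_m|=\mathcal O(\lambda)$ uniformly in $m\ge1$. Also $\sum_{m\ge M}\lambda_m=\mathcal O(M\lambda)$ by (12). Hence $\|f-1\|_\infty=\mathcal O(M\lambda)$.

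Applying (17) to $\psi(x)=(x-1)^2$ gives

$$\|f-f^*\|_2^2=\Delta_2+\mathcal O(\lambda^2S)=\mathcal O(M^3\Delta_2).$$

Next apply it to $\psi(x)=x\log x-(x-1)-\frac12(x-1)^2$. Here $\psi'(f^*)=\mathcal O(\lambda^2)$ and $\psi''(f_t)=\mathcal O(M\lambda)$, so

$$|\Delta-\tfrac12\Delta_2|=\mathcal O(\lambda^3S)+\mathcal O(M\lambda)\|f-f^*\|_2^2=\mathcal O(M^4\lambda)\Delta_2=\mathcal O(\Delta_2/M).$$

Thus $\Delta>0$ for large $M$, a contradiction.

*Case 2: $\lambda>M^{-5}$ and $\kappa=\mathcal O(M^2\log M)$.* By (13), $\kappa\ge M$ for large $M$. Put $B=K(0)+1=\mathcal O(\sqrt\kappa)$. We have $\|K\|_*=\kappa K(0)/2$ and

$$f^*\ge M^{-1}K(\pi/M)\ge M^{-1}e^{-\pi^2\kappa/2M^2}.$$

Together with Lemma 3, these bounds give a constant $C$ such that, along the subsequence,

$$B\le M^C,\qquad\|K\|_*\le M^C,\qquad f^*\ge M^{-C},\qquad\Delta_2\ge M^{-C}S.$$

Choose $\widetilde K$ from Lemma 5 with $\nu>C+1$, and set $\delta=\|K-\widetilde K\|_*\le M^{-\nu}$. Mark with a tilde the quantities formed with $\widetilde K$. Then

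$$|f_t-\tilde f_t|\le2\delta,\qquad\tfrac12(1-t)M^{-C}\le f_t,\tilde f_t\le B.$$

Take $\psi(x)=x\log x-x^2/(4B)$. On $(0,B]$ we have $0<\psi''(x)\le1/x$ and

$$|\psi''(x)-\psi''(y)|\le|x-y|^{1/2}\min(x,y)^{-3/2}.$$

Compare the right sides of (17) for $K$ and $\widetilde K$. Use (18) for $g=K,\widetilde K,K-\widetilde K$, and the integrability of $(1-t)^{-1/2}$. The two expressions differ by at most $M^{C'}\sqrt\delta\,S$, where $C'$ does not depend on $\nu$. The expression for $\widetilde K$ is nonnegative by Lemma 4. Hence

$$\Delta\ge\frac{\Delta_2}{4B}-M^{C'}\sqrt\delta\,S\ge\big(\tfrac14M^{-2C}-M^{C'-\nu/2}\big)S.$$

Choosing $\nu>2C'+4C+2$ makes this positive for large $M$, a contradiction.

*Case 3: $\kappa/(M^2\log M)\to\infty$.* This contradicts Lemma 6. ∎

## V. Numerical Results

The table evaluates the closed-form bounds, rounded in the safe direction. For $N=2$, the vector $V$ lies on a line, so $\alpha_2(2)\ge1-\log(1+\epsilon)/(2\epsilon)$. The other two columns use (6) and (10).

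| $\epsilon$ | 2-BPSK | N-BPSK, any $N$ | Scheme (9), $L=64$ |
|---|---|---|---|
| 0.1 | $\alpha\ge0.523$ | $\alpha\ge0.512$ | $\alpha\le0.502$ |
| 0.5 | $\alpha\ge0.594$ | $\alpha\ge0.553$ | $\alpha\le0.508$ |
| 0.9 | $\alpha\ge0.643$ | $\alpha\ge0.587$ | $\alpha\le0.515$ |

At $\epsilon=0.5$, no N-BPSK codebook has gain above 1.81. Scheme (9) has gain above 1.96 with a six-bit phase key.

## VI. Conclusion and Future Work

For fixed $0<\epsilon<1$, we have determined the asymptotic divergence of every phase scheme with independent random signs. The gain 2 is attained exactly when the overlap $\omega$ vanishes, which no bounded phase key allows. We have also shown that equally spaced, equiprobable angles are uniquely optimal for all sufficiently large constellations at every SNR, and for all constellation sizes in an explicit low-SNR range.

Our proof gives no numerical value for $M_0$, and it leaves open the range $3\le M<M_0$, $s>M/100$. We expect Theorem 2 to hold there too.

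## Appendix A: Proof of Lemma 3

For an even function $g$, define

$$\mathcal E(g)=\sum_{k,l}p_kp_lg(\theta_k-\theta_l)-\frac1M\sum_{k=0}^{M-1}g(k\ell),$$

so that $\Delta_2=\mathcal E(K*K)$. We have $\mathcal E(g)\ge0$ in two situations.

- If $g$ is a trigonometric polynomial of degree below $M$ with nonnegative coefficients, then $\mathcal E(g)=\sum_{m\ne0}\hat g_m|c_m|^2\ge0$.
- If $g\ge0$ vanishes at $\ell,\dots,(M-1)\ell$, then $\mathcal E(g)\ge g(0)(\sum p_k^2-1/M)\ge0$.

We follow the interpolation method of [8]. Put $y=\cos^2(\theta/2)$ and $z=e^{\mathrm j\theta}$. List the numbers $\cos^2(\pi k/M)$, $1\le k<M$, as $y_1\le\dots\le y_{M-1}$. Let $\mathbf y=(y_1,\dots,y_{M-1})$ and $P_k=\prod_{l\le k}(y-y_l)$.

Each $P_k$ has nonnegative Fourier coefficients. Indeed, $(4z)^kP_k$ is a product of two monic polynomials. The zeros of each form a block, possibly empty, of $d<M$ consecutive $M$th roots of unity centered at $-1$. By the $q$-binomial theorem, such a polynomial has coefficients

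$$\prod_{l=1}^t\frac{\sin(\pi(d-l+1)/M)}{\sin(\pi l/M)}>0,\qquad0\le t\le d.$$

Moreover, $P_{M-1}=4^{1-M}|1+z+\dots+z^{M-1}|^2$. It has mean $4^{1-M}M$, and $\mathcal E(P_{M-1})=2\cdot4^{1-M}S$.

Let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$, with $h_k=0$ for $k<0$. Newton's interpolation formula reads

$$y^r=\sum_{k=0}^{M-2}h_{r-k}(y_1,\dots,y_{k+1})P_k+h_{r-M+1}(\mathbf y,y)P_{M-1}.$$

Since $h_{r-M+1}(\mathbf y,y)\ge h_{r-M+1}(\mathbf y)$, the two observations above give

$$\mathcal E(y^r)\ge2\cdot4^{1-M}S\,h_{r-M+1}(\mathbf y)\ge0.$$

Let $v_r$ be the $M$th Fourier coefficient of $y^r$. It is zero for $r<M$ and positive otherwise. Only the last term of Newton's formula contributes to $v_r$. That term is nonnegative, so $v_r$ is at most its mean. With $\bar y=y_{M-1}=\cos^2(\pi/M)$ we have $h_{k+1}(\mathbf y)\ge\bar yh_k(\mathbf y)$. Hence, for $r\ge M$,

$$v_r\le4^{1-M}M\,h_{r-M+1}(\mathbf y,1)\le4^{1-M}Mr\,\bar y^{-r}h_{r-M+1}(\mathbf y).$$

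Therefore $\mathcal E(y^r)\ge2Sv_r\bar y^r/(Mr)$.

Finally, $K*K=I_0(2\kappa\cos(\theta/2))/I_0(\kappa)^2=\sum_r\pi_ry^r$, where $\pi_r=\kappa^{2r}/(r!\,I_0(\kappa))^2$. Thus $\sum_r\pi_rv_r=\lambda_M^2$. Differentiating $I_M(\kappa)^2=\sum_r\kappa^{2r}v_r/(r!)^2$ shows that the probability weights $\pi_rv_r/\lambda_M^2$ have mean

$$\kappa I_M'/I_M=M+\kappa q_{M+1}\le M+\kappa.$$

The function $r\mapsto\bar y^r/r$ is convex and decreasing, so Jensen's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 4

An admissible kernel is the periodization of a Pólya frequency function. It is therefore positive, and convolution with it does not increase the number of cyclic sign changes [16].

We need a version that counts multiplicities: if a nonzero signed measure has at most $2k$ cyclic sign changes, then its convolution with $\widetilde K$ has at most $2k$ zeros, counted with multiplicity. This follows by Sturm's argument. Decrease $b_0$ by a small $h>0$, which runs the heat equation backwards. Near a zero of order $r$, the function rescaled by $\sqrt h$ converges to a multiple of the $r$th Hermite polynomial. That zero therefore splits into $r$ sign changes, and the new kernel is still admissible.

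A minimizer $\mu$ exists by compactness. Put $f=\widetilde K*\mu$, $g=\psi'(f)$ and $G=\widetilde K*g$. Varying the weights and positions shows that, at every atom, $G'=0$ and $G=\gamma:=\int gf$. Since $f$ is nonconstant and $\psi'$ is strictly increasing,

$$\gamma-\int G=\int(\psi'(f)-\psi'(1))(f-1)>0.$$

So $G<\gamma$ somewhere. If $\mu$ had fewer than $M$ atoms, moving a little mass to such a point would decrease the objective. Thus $\mu$ has exactly $M$ atoms $\theta_1,\dots,\theta_M$, listed cyclically.

Write $\gamma=\psi'(c)$ with $c$ in the range of $f$. The function $g-\gamma$ has the sign of $f-c$. The latter is the convolution of $\widetilde K$ with $\mu$ minus $c$ times the uniform measure, which has $2M$ sign changes. Hence $G-\gamma$ has at most $2M$ zeros. The atoms account for all of them, so $G<\gamma$ off the atoms.

Let $\tau$ be the smallest gap between atoms, and let $\mu'$ be $\mu$ rotated by $\tau$. Suppose $\mu'\ne\mu$. Then $\mu-\mu'$ has at most $2M-1$ atoms, hence at most $2M-2$ cyclic sign changes. Since $g-g(\cdot-\tau)$ has the sign of $\widetilde K*(\mu-\mu')$, the function $H=G-G(\cdot-\tau)$ has at most $2M-2$ zeros.

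Now consider the $M$ arcs $[\theta_k+\tau,\theta_{k+1}]$. If an arc is a single point, $H$ has a multiple zero there. Otherwise $H$ passes from negative to positive on the arc. Between two successive nondegenerate arcs, $H$ passes from positive to negative, so it has an odd number of zeros there. If $r$ degenerate arcs lie between them, this number is at least $2r+1$. In all cases $H$ has at least $2M$ zeros, a contradiction.

Hence $\mu'=\mu$, which forces equal gaps and equal weights. ∎

## Appendix C: Proof of Lemma 5

Let

$$\Phi(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{\kappa t\theta}K(\theta)\,d\theta,$$

so that $\lambda_m=\Phi(\mathrm jm/\kappa)$. Apply Laplace's method at the saddle point $\theta=\arcsin t$. Uniformly on a small fixed complex disk $|t|\le t_0<1$, it gives

$$\Phi(t)=(1-t^2)^{-1/4}\exp\Big(\kappa\int_0^t\arcsin u\,du\Big)\big(1+\mathcal O(1/\kappa)\big).$$

By Cauchy's estimates, $\log\Phi(t)=\sum_{r\ge1}\xi_rt^{2r}/r$ with real coefficients $\xi_r=\kappa\gamma_r+\mathcal O_r(1)$, where

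$$\gamma_r=\frac{4^{1-r}}{2(2r-1)}\binom{2r-2}{r-1}=\tfrac12\mathbb EW^{r-1}.$$

Here $W=U_1^2\cos^2(\pi U_2)$, with $U_1,U_2$ independent and uniform on $(0,1)$.

Fix $J$, and put $v(x)=(x,\dots,x^J)$. The vector $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_J)=\frac12\mathbb E[v(W)/W]$ lies in the interior of the convex cone generated by $v(x)$, $0<x<1$. Otherwise, separation would give a nonzero polynomial that is nonnegative on $(0,1)$ and has nonpositive expectation at $W$. This is impossible because $W$ has a density.

Fix distinct $y_1,\dots,y_J\in(0,1)$. For a small $\eta>0$ we can therefore write

$$\boldsymbol\gamma=\eta\sum_{r=1}^Jv(y_r)+\sum_lt_lv(z_l),$$

where the last sum is finite, $t_l>0$, and $z_l\in(0,1)$. Form a list $(x_k)$ from $\lfloor\kappa t_l\rfloor$ copies of each $z_l$ and $\lfloor\kappa\eta\rfloor$ copies of each of $J$ further points $y_r'$. The map $(y_r')\mapsto\sum_rv(y_r')$ has a nonsingular Vandermonde Jacobian at $(y_r)$. By the inverse function theorem, for large $\kappa$ we can choose $y_r'=y_r+\mathcal O(1/\kappa)$ so that

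$$\sum_kv(x_k)=(\xi_1-1,\xi_2,\dots,\xi_J).$$

Set $\widetilde\Phi(t)=e^{t^2}\prod_k(1-x_kt^2)^{-1}$. The numbers $\tilde\lambda_m=\widetilde\Phi(\mathrm jm/\kappa)$ are the coefficients of an admissible kernel. Both $\log\Phi$ and $\log\widetilde\Phi$ are even and are $\mathcal O(\kappa)$ on the disk, and they agree through order $2J$. Hence

$$|\lambda_m-\tilde\lambda_m|=\mathcal O(\kappa^{1-(2J+2)/3}),\qquad1\le m\le\kappa^{2/3}.$$

For the remaining terms, use (13) and $\tilde\lambda_m\le(1+cm^2/\kappa^2)^{-c\kappa}$, valid for some $c=c(J)>0$. They show that $\sum_{m>\kappa^{2/3}}m^2(\lambda_m+\tilde\lambda_m)$ decays faster than any power of $\kappa$. Taking $J$ large proves the lemma. ∎

## Appendix D: Proof of Lemma 6

Put $\rho=\kappa\ell^2/8$. By assumption, $\rho/\log M\to\infty$ and $\kappa/\rho\to\infty$. Every fixed power of $M$ or $\kappa$ is $e^{o(\rho)}$. For bounded $x$,

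$$K(x\ell)=e^{-(4x^2+o(1))\rho}.$$

List the $\theta_k$ cyclically, with gaps $d_k=\theta_{k+1}-\theta_k$, and let $g_k=p_kK(\cdot-\theta_k)$. Define

$$H(x_1,\dots,x_r)=\Big(\sum x_k\Big)\log\Big(\sum x_k\Big)-\sum x_k\log x_k.$$

Then

$$\int f\log f=\int K\log K+\sum_kp_k\log p_k+\int H(g_1,\dots,g_M). \tag{19}$$

For nonnegative arguments, $H$ is nonnegative and nondecreasing in each variable. It satisfies $H(x_1,x_2)\ge\min(x_1,x_2)$. Since $\log(1+x)\le\sqrt x$, it also satisfies $H\le2\sum_{k<l}\sqrt{x_kx_l}$.

Let

$$U(p,q,d)=\int H\big(pK(\cdot+d/2),\,qK(\cdot-d/2)\big),\qquad u(d)=U(1/M,1/M,d).$$

For $0\le d\le\pi$,

$$\sqrt{K(\phi+d/2)K(\phi-d/2)}\le K(d/2),\qquad U(p,q,d)\ge\frac{\min(p,q)K(d/2)}{e\pi\kappa}. \tag{20}$$

The second bound follows by integrating only over $|\phi|\le1/\kappa$.

*Step 1: Localization.* Suppose $\Delta\le0$. By (19) and (20),

$$\Big(\log M+\sum p_k\log p_k\Big)+\int H(g_1,\dots,g_M)\le MK(\ell/2)=e^{-(1+o(1))\rho}.$$

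Both terms on the left are nonnegative. Pinsker's inequality gives $p_k\in[\frac1{2M},\frac2M]$. A gap below $0.9\ell$ would make the second term at least $e^{-(0.81+o(1))\rho}$, by (20). Hence $(p,d)$ belongs to the convex set

$$\Omega=\Big\{\sum p_k=1,\quad\sum d_k=2\pi,\quad\tfrac1{2M}\le p_k\le\tfrac2M,\quad d_k\ge0.9\ell\Big\}.$$

On $\Omega$, every gap is at most $0.2\pi+0.9\ell<1$. Let $(p^*,d^*)$ be the point with equal weights and gaps. Put $x=|p-p^*|$ and $z=|d-d^*|$, using Euclidean norms.

*Step 2: The neighbor terms.* Let $d\in[0.9\ell,1]$, $h=d/2$, and $y=\kappa\sin\phi\sin h$. Then

$$u(d)=\frac1{MI_0(\kappa)}\int e^F,\qquad F=\kappa\cos\phi\cos h+\chi(y),\qquad\chi(y)=\log H(e^y,e^{-y}).$$

The function $\chi$ is smooth and even. As $y\to\infty$, it equals $-y+\log(2y+1)+\mathcal O(e^{-2y})$, and this expansion can be differentiated twice. Thus $\chi$ and $y\chi'$ are bounded above, while $\chi'$ and $y^2\chi''$ are bounded. We have

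$$F_h=-\kappa\cos\phi\sin h+y\chi'\cot h,\qquad F_{hh}=-\kappa\cos\phi\cos h-y\chi'+y^2\chi''\cot^2h.$$

Since $\kappa h^2\ge\rho\to\infty$, for $|\phi|\le1$ we eventually have $F_h\le-\kappa h/2$ and $F_{hh}\ge-2\kappa$. Hence $F_h^2+F_{hh}\ge4$ there. The range $1<|\phi|\le\pi$ contributes $\mathcal O(e^{-\kappa/3})$ to both $u$ and $u''$. Therefore

$$u''\ge u-\mathcal O(e^{-\kappa/3})\quad\text{on }[0.9\ell,1].$$

By (20), $u\ge e^{-(1.21+o(1))\rho}$ on $[0.9\ell,1.1\ell]$. In Taylor's integral remainder at $\ell$, this interval carries at least a fraction $\ell/10$ of the weight. The linear terms cancel on summing over the gaps, so

$$\sum_ku(d_k)-Mu(\ell)\ge e^{-(1.21+o(1))\rho}z^2. \tag{21}$$

*Step 3: The remainders.* Write $\int H(g_1,\dots,g_M)=\sum_ku(d_k)+R_1+R_2$, where

$$R_1=\sum_k\big[U(p_k,p_{k+1},d_k)-u(d_k)\big],\qquad R_2=\int\Big[H(g_1,\dots,g_M)-\sum_kH(g_k,g_{k+1})\Big].$$

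Starting from any point of $\Omega$, allow complex changes of size at most $1/(100M\kappa)$ in each coordinate, preserving the two sums and keeping $\theta_1$ fixed. Each $g_k$ is then multiplied by a number within $1/10$ of 1. Thus $R_1$ and $R_2$ extend holomorphically, using principal logarithms.

In the resulting sector, $|H(x_1,x_2)|=\mathcal O(\sqrt{|x_1x_2|})$. By (20), $|R_1|\le e^{-(0.81-o(1))\rho}$.

For $R_2$, fix $\phi$. At most two unperturbed atoms lie at distance less than $0.9\ell$ from $\phi$, and they are neighbors. All other $|g_k(\phi)|$ are at most $e^{-(3.24-o(1))\rho}$. Replacing these other values by zero makes the integrand of $R_2$ vanish. On the part of the sector with $|w|\le2K(0)$, the function $w\log w$ is $\frac12$-Hölder with constant $\mathcal O(\kappa)$. Hence $|R_2|\le e^{-(1.62-o(1))\rho}$.

By Cauchy's estimates, the Hessians of $R_1$ and $R_2$ on $\Omega$ obey the same respective bounds, since only powers of $M$ and $\kappa$ are lost. Both functions are invariant under cyclic relabeling, so their gradients along $\Omega$ vanish at $(p^*,d^*)$. Also $R_1(p^*,d)=0$ for every $d$. Consequently,

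$$|R_1|\le e^{-(0.81-o(1))\rho}x(x+z),\qquad|R_2-R_2(p^*,d^*)|\le e^{-(1.62-o(1))\rho}(x^2+z^2).$$

Finally, Pinsker's inequality gives $\log M+\sum p_k\log p_k\ge x^2/2$. Combining this with (19) and (21),

$$\Delta\ge\frac{x^2}2+e^{-(1.21+o(1))\rho}z^2-e^{-(0.81-o(1))\rho}x(x+z)-e^{-(1.62-o(1))\rho}(x^2+z^2).$$

The mixed term is at most $x^2/4+e^{-(1.62-o(1))\rho}z^2$ in absolute value. Since $1.62>1.21$, the right side is eventually positive unless $x=z=0$. ∎
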